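\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\ow}{\overline{w}}
\newcommand{\ov}{\overline{v}}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp rates and error tolerances for the proximal subgradient method with Polyak stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proximal subgradient method with Polyak stepsizes for minimizing a sum $f+g$ of convex functions whose minimum value is known. D\'iaz Mill\'an and Machado proved the rate $\mathcal{O}(1/\sqrt{k})$ for the best value found by inexact versions of this method. We show that this order cannot be improved for their methods, even when $f$ is affine. It improves if the stepsize reuses the $\epsilon$-subgradient of $g$ returned by the preceding proximal step. Let $\gamma\in\left]0,2\right[$ be the relaxation parameter, and let $\epsilon$ be at most $\sigma$ times the smaller of the objective gaps before and after that step. If $\nabla f$ is $\nu$-H\"older continuous and $\sigma<\min\{\gamma/(1+\gamma),(2-\gamma)/(4-\gamma)\}$, the rate is $\mathcal{O}(k^{-(1+\nu)/2})$ for every closed convex $g$. Examples show that neither the exponent nor the threshold on $\sigma$ can be increased. For affine $f$ we find the exact worst-case linear rate, which is the inverse of the golden ratio when $\gamma=1$ and $\sigma=0$. For Lipschitz gradients, exact steps and $4/5\le\gamma\le8/5$, we determine the leading constant within a factor of two, and exactly for the sum of the best gaps.
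\end{abstract}

\noindent{\small{\bf AMS Classification (2020):} 65K05, 90C25, 90C60.}

\section{Introduction}

Let $f$ and $g$ be convex functions on a real Hilbert space $\HH$, and let $C\subseteq\HH$ be closed and convex. This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in C}\ F(x):=f(x)+g(x).
\end{equation}
We assume throughout that a solution exists and that the optimal value $s^\star$ is known. The distance from the initial point to the solution set is denoted by $d_0$.

In the special case $g\equiv0$, $C=\HH$, the \emph{Polyak stepsize} \cite{Pol} adapts to the regularity of $f$ without further information. The best objective gap after $k$ iterations is $\mathcal{O}(1/\sqrt k)$ if $f$ is Lipschitz, at most $2Ld_0^2/k$ if $\nabla f$ is $L$-Lipschitz \cite{HK}, and $\mathcal{O}(k^{-(1+\nu)/2})$ if $\nabla f$ is $\nu$-H\"older \cite{He,OD}. He et al.\ \cite{He} showed that these orders are attained.

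For composite problems, Bello Cruz \cite{BC} studied the \emph{proximal subgradient} method with a stepsize of Polyak type. D\'iaz Mill\'an and Machado \cite{DM} allowed inexact proximal steps and considered the rule
\begin{equation}\label{eq:polyak}
\alpha_k=\gamma\,\frac{F(x^k)-s^\star}{\norm{u^k+w^k}^2},\qquad u^k\in\partial f(x^k),\quad w^k\in\partial g(x^k),\quad 0<\gamma<2.
\end{equation}
They proved the rate $\mathcal{O}(1/\sqrt k)$ when the subgradients of both functions are bounded \cite[Theorem 6]{DM}. For smooth $f$ they turned to a different method, which needs the Lipschitz constant of $\nabla f$. Since \eqref{eq:polyak} leaves $w^k$ free, two questions arise. Does some choice of $w^k$ recover the adaptivity of the classical rule? If so, how much error in the proximal step does that choice tolerate?

To our knowledge, later work does not answer these questions. The Polyak minorant method \cite{DB} and the mirror Polyak method \cite{KDPT} change the subproblem or the geometry. For the constrained method with Polyak radii in \cite{RGL}, the rate $\mathcal{O}(1/k)$ is obtained when $\nabla f$ vanishes at the solution. The composite version in \cite{QR} has the guarantee $\mathcal{O}(1/\sqrt k)$ under bounded subgradients.

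Our first goal is to answer both questions. We show that the order $1/\sqrt k$ is sharp for the methods of \cite{DM}, already for affine $f$ in the plane (Theorem \ref{th:slow}). We then take as $w^k$ the $\epsilon$-subgradient produced by the preceding proximal step, with the constraint included in $g$. We measure $\epsilon$ against the objective gaps, with a tolerance $\sigma$. If $\nabla f$ is $\nu$-H\"older with constant $L$ and
\begin{equation}\label{eq:critical}
\sigma<\sigma^\star(\gamma):=\min\left\{\frac{\gamma}{1+\gamma},\ \frac{2-\gamma}{4-\gamma}\right\},
\end{equation}
the best gap is $\mathcal{O}(Ld_0^{1+\nu}k^{-(1+\nu)/2})$, up to a geometrically decreasing term (Theorem \ref{th:main}). No bound on the subgradients of $g$ is needed. Both restrictions in \eqref{eq:critical} are sharp. At the first threshold the worst-case gap for $f\equiv0$ is again at least of order $1/\sqrt k$, and beyond the second the method can cycle (Theorems \ref{th:linear} and \ref{th:cycle}).

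Our second goal is to find the constants. For affine $f$ and $\sigma<\gamma/(1+\gamma)$, the worst-case linear rate is exactly the positive root of
\begin{equation}\label{eq:rho}
\gamma\rho^2+\rho=\frac1{1-\sigma}.
\end{equation}
For $L$-Lipschitz gradients, exact steps and $4/5\le\gamma\le8/5$, the leading term of our bound is $Ld_0^2/((4-\gamma)k)$ (Theorem \ref{th:constant}). For $\gamma=1$ this replaces the constant $2$ of \cite{HK} by $1/3$, while allowing any $g$. A planar example shows that the constant is optimal within a factor of two, and exactly optimal for the sum of the best gaps (Theorem \ref{th:zigzag}).

All our lower bounds concern these stepsize rules. Accelerated methods with a linesearch are faster \cite{Nes15}. The reuse of the subgradient supplied by a proximal step is not new: it appears in \cite{Nes13}, and it determines the regularization parameter in \cite{DMN} and the radius in \cite{RL}. In particular, \cite{DMN} obtains a geometrically decreasing term from ratios of successive subgradient norms, as we do. Normal vectors enter Polyak steps in the conditional subgradient method \cite{LPS}.

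Section \ref{sec:pre} fixes the notation. Section \ref{sec:free} treats rule \eqref{eq:polyak}, and Section \ref{sec:rec} introduces the recycled rule. Section \ref{sec:conv} contains the upper bounds, Section \ref{sec:lower} the matching examples, and Section \ref{sec:con} the conclusions.

\section{Preliminaries}\label{sec:pre}

We let $f:\HH\to\R$ be convex and continuous, and $g:\HH\to\left]-\infty,\infty\right]$ be proper, closed and convex. Given iterates $(x^k)$, we denote by $x^\star$ the solution nearest to $x^0$, so that $d_0=\norm{x^0-x^\star}$. We also write
\[
\Delta_k:=F(x^k)-s^\star,\qquad \delta_k:=\min_{0\le j\le k}\Delta_j,\qquad D_k:=\norm{x^k-x^\star}^2-\norm{x^{k+1}-x^\star}^2.
\]
Our algorithms stop when $\Delta_k=0$, and all later gaps are then taken to be zero.

\begin{definition}
For $\epsilon\ge0$, the \emph{$\epsilon$-subdifferential} $\partial_\epsilon g(x)$ consists of the vectors $w$ such that $g(z)\ge g(x)+\inpr{w}{z-x}-\epsilon$ for every $z\in\HH$. We write $\partial g=\partial_0g$.
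\end{definition}

We need three standard facts, for which we refer to \cite{BaCo}. The first is immediate from the definition.

\begin{proposition}\label{pr:facts}
The following statements hold.
\begin{itemize}
\item[(i)] If $u\in\partial f(x)$ and $w\in\partial_\epsilon g(x)$, then $u+w\in\partial_\epsilon F(x)$.
\item[(ii)] For $\alpha>0$ and $y\in\HH$, there is a unique point $x=\operatorname{prox}_{\alpha g}(y)$ with $(y-x)/\alpha\in\partial g(x)$.
\item[(iii)] If $\nabla f$ is $1$-Lipschitz, then for all $x,z\in\HH$,
\[
f(z)\ge f(x)+\inpr{\nabla f(x)}{z-x}+\tfrac12\norm{\nabla f(z)-\nabla f(x)}^2.
\]
In particular, $\inpr{\nabla f(x)-\nabla f(z)}{x-z}\ge\norm{\nabla f(x)-\nabla f(z)}^2$.
\end{itemize}
\end{proposition}

\section{The Polyak rule with an arbitrary subgradient}\label{sec:free}

We recall Algorithm 1 of \cite{DM}, with exact subgradients of $f$ and a known optimal value.

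\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\begin{algorithm}\label{alg:free}
Let $x^0\in C$, $\gamma\in\left]0,2\right[$ and square summable tolerances $r_k\ge0$ be given. For $k=0,1,\dots$
\begin{enumerate}
\item Choose $u^k$, $w^k$ and $\alpha_k$ as in \eqref{eq:polyak}, and put $y^k=x^k-\alpha_ku^k$.
\item Find $\overline x^k$ and $\ow^k\in\partial g(\overline x^k)$ with $\norm{\alpha_k\ow^k+\overline x^k-y^k}\le r_k$.
\item Let $x^{k+1}$ be the projection of $y^k-\alpha_k\ow^k$ onto $C$.
\end{enumerate}
\end{algorithm}}}
\medskip

Three features of this method can each prevent a faster rate: the proximal error, the free choice of $w^k$, and the separate projection.

\begin{theorem}\label{th:slow}
Let $N\ge1$. In each case below there are a problem in $\R^2$ with affine $f$ and $d_0\le2$, and a run of Algorithm $\ref{alg:free}$ using subgradients of norm at most $2$ up to $x^N$, such that $\delta_N\ge1/(5\sqrt N)$.
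\begin{itemize}
\item[(i)] $C=\R^2$, the $r_k$ are any prescribed positive tolerances, and $g$ is differentiable at $x^0,\dots,x^N$.
\item[(ii)] $C=\R^2$, $r_k\equiv0$, and $w^k$ is the element of least norm of $\partial g(x^k)$.
\item[(iii)] $C=\R^2_+$, $r_k\equiv0$ and $g\equiv0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write points as $(s,t)$, and put $\eta=1/\sqrt{6N}$ and $x^0=(1,t_0)$.

For (i), take $f\equiv0$, $g=\eta|s|+|t|$ and $t_0=\min\{\eta/2,r_0,\dots,r_{N-1}\}$. At $x^k=(s_k,t_0)$ use $\overline x^k=(s_k-\alpha_k\eta,0)$ and $\ow^k=(\eta,0)$, whose residual in step 2 is $t_0$. For (ii), take $f=t$, $g=\eta|s|+2|t|$ and $t_0=0$. Here $w^k=(\eta,0)$ and $\ow^k=(\eta,-1)$. For (iii), take $f=\eta s+t$ and $t_0=0$.

In all cases the origin is the solution and $s^\star=0$. As long as the first coordinate remains positive, we have $u^k+w^k=(\eta,1)$ and $x^{k+1}=(s_k-\alpha_k\eta,t_0)$. Since $\Delta_k\le3\eta/2$, we get $\alpha_k\eta\le3\eta^2=1/(2N)$. By induction, $s_k\ge1/2$ for $k\le N$. Hence $\delta_N\ge\eta/2\ge1/(5\sqrt N)$.
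\end{proof}

The relative-error method of \cite{DM} adds a nonnegative constant to the denominator in \eqref{eq:polyak}. This only shortens the steps, so (ii) and (iii) apply to that method as well.

\section{The Polyak rule with a recycled subgradient}\label{sec:rec}

From now on $C=\HH$, and any constraint is included in $g$. We make the following assumption.
\begin{itemize}
\item[(A)] There are $L\ge0$ and $\nu\in[0,1]$ such that $\norm{u-u'}\le L\norm{x-x'}^\nu$ whenever $u\in\partial f(x)$ and $u'\in\partial f(x')$.
\end{itemize}
We use the convention $0^0=1$, so $\nu=0$ covers all Lipschitz functions $f$. The algorithm uses neither $L$ nor $\nu$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\begin{algorithm}\label{alg:rec}
Let $\gamma\in\left]0,2\right[$ and $\sigma\in\left[0,1\right[$. Choose $x^0$, $u^0\in\partial f(x^0)$ and $w^0\in\partial_{\epsilon_0}g(x^0)$, with $0\le\epsilon_0\le\sigma\Delta_0$. For $k=0,1,\dots$
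\begin{enumerate}
\item Put $v^k=u^k+w^k$ and $\alpha_k=\gamma(\Delta_k-\epsilon_k)/\norm{v^k}^2$.
\item Find $x^{k+1}$, $\ow^k$ and $\epsilon_{k+1}\ge0$ such that
\[
x^{k+1}=x^k-\alpha_k(u^k+\ow^k),\qquad \ow^k\in\partial_{\epsilon_{k+1}}g(x^{k+1}),\qquad
\epsilon_{k+1}\le\sigma\min\{\Delta_k,\Delta_{k+1}\}.
\]
\item Take $u^{k+1}\in\partial f(x^{k+1})$. Set $w^{k+1}=\ow^k$, or choose any $w^{k+1}\in\partial_{\epsilon_{k+1}}g(x^{k+1})$ with $\norm{u^{k+1}+w^{k+1}}\le\norm{u^{k+1}+\ow^k}$.
\end{enumerate}
\end{algorithm}}}
\medskip

We comment on three points. First, the method is well defined. Proposition \ref{pr:facts}(i) gives
\begin{equation}\label{eq:gapnorm}
(1-\sigma)\Delta_k\le\Delta_k-\epsilon_k\le\norm{v^k}\,\norm{x^k-x^\star},
\end{equation}
so $v^k\ne0$ while $\Delta_k>0$. The exact proximal point satisfies step 2 with $\epsilon_{k+1}=0$.

Second, for $\sigma=0$ the method is Algorithm \ref{alg:free} with exact steps and a particular choice of $w^k$. The choice $w^{k+1}=\ow^k$ requires no additional computation.

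Third, the two relations at the start of step 2 describe the output of the dual inner solver of \cite{VSBV}, which is also used in the experiments of \cite{DM}. The bound on $\epsilon_{k+1}$ differs from the criteria in \cite{DM}, and it can be tested because $s^\star$ is known.

We use the notation
\[
M:=\norm{v^0},\qquad \kappa:=2-\gamma-(4-\gamma)\sigma,\qquad \lambda:=\frac1{1+2\gamma\rho},
\]
where $\rho$ is given by \eqref{eq:rho}. We always have $\rho>1/2$, and $\rho<1$ exactly when $\sigma<\gamma/(1+\gamma)$. Thus \eqref{eq:critical} means that $\rho<1$ and $\kappa>0$.

The first lemma adapts the distance estimate of \cite[Lemma 1]{DM}.

\begin{lemma}\label{le:distance}
Each iteration of Algorithm $\ref{alg:rec}$ satisfies
\[
D_k\ge\kappa\alpha_k\Delta_k+\alpha_k^2\norm{w^k-\ow^k}^2.
\]
If $f$ is affine, then $D_k\ge0$ regardless of the sign of $\kappa$.
\end{lemma}

\begin{proof}
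With $G=u^k+\ow^k$, expansion of the square gives
\begin{equation}\label{eq:expand}
D_k=2\alpha_k\inpr{G}{x^{k+1}-x^\star}+\alpha_k^2\norm G^2.
\end{equation}
The inequalities defining $u^k$, $\ow^k$ and $w^k$ yield
\begin{align*}
\inpr{u^k}{x^{k+1}-x^\star}&\ge f(x^k)-f(x^\star)-\alpha_k\inpr{u^k}G,\\
\inpr{\ow^k}{x^{k+1}-x^\star}&\ge g(x^{k+1})-g(x^\star)-\epsilon_{k+1},\\
g(x^{k+1})&\ge g(x^k)-\epsilon_k-\alpha_k\inpr{w^k}G.
\end{align*}
Substituting them into \eqref{eq:expand}, we obtain
\[
D_k\ge2\alpha_k(\Delta_k-\epsilon_k-\epsilon_{k+1})-\alpha_k^2\norm{v^k}^2+\alpha_k^2\norm{v^k-G}^2.
\]
The first claim follows from $\alpha_k\norm{v^k}^2=\gamma(\Delta_k-\epsilon_k)$ and $\epsilon_k,\epsilon_{k+1}\le\sigma\Delta_k$. If $f$ is affine, then $G\in\partial_{\epsilon_{k+1}}F(x^{k+1})$. The inner product in \eqref{eq:expand} is then at least $\Delta_{k+1}-\epsilon_{k+1}\ge0$.
\end{proof}

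Lemma \ref{le:distance} gives little progress when $\norm{v^k}$ is large. The next lemma shows that such an iteration reduces a weighted geometric mean of the gap and the subgradient norm, namely
\[
\Psi_k:=\Delta_k^{\lambda}\left(\frac{d_0\norm{v^k}}{1-\sigma}\right)^{1-\lambda}.
\]
If all the $D_j$ are nonnegative, then \eqref{eq:gapnorm} implies
\begin{equation}\label{eq:sandwich}
\Delta_k\le\Psi_k\qquad\text{and}\qquad\Psi_0\le\frac{Md_0}{1-\sigma}.
\end{equation}

\begin{lemma}\label{le:mean}
Let $\ov=u^{k+1}+\ow^k$, and let $\theta_k\ge0$ satisfy $\inpr{\ov}{u^k-u^{k+1}}\ge-\theta_k\norm{\ov}\,\norm{v^k}$. Then
\[
\Psi_{k+1}\le\rho\,\exp\left(\frac{\theta_k}{1-\sigma}\right)\Psi_k.
\]
In particular, this holds for every $\theta_k\ge\norm{u^k-u^{k+1}}/\norm{v^k}$.
\end{lemma}

\begin{proof}
Put $t=\norm{\ov}/\norm{v^k}$ and $\vartheta=\theta_k/(1-\sigma)$. We have $\ov\in\partial_{\epsilon_{k+1}}F(x^{k+1})$ and $x^k-x^{k+1}=\alpha_k(\ov+u^k-u^{k+1})$. Therefore
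\[
\Delta_k\ge(1-\sigma)\Delta_{k+1}+\alpha_k\norm{v^k}^2(t^2-\theta_kt).
\]
Since $\gamma(1-\sigma)\Delta_k\le\alpha_k\norm{v^k}^2\le\gamma\Delta_k$, it follows that
\[
\frac{\Delta_{k+1}}{\Delta_k}\le\frac1{1-\sigma}-\gamma t^2+\gamma\vartheta t.
\]
Step 3 gives $\norm{v^{k+1}}\le t\norm{v^k}$, and $1-\lambda=2\gamma\rho\lambda$. By the weighted arithmetic--geometric mean inequality and \eqref{eq:rho},
\begin{align*}
\frac{\Psi_{k+1}}{\Psi_k}
&\le\lambda\left(\rho+\gamma\rho^2-\gamma t^2+\gamma(2\rho+\vartheta)t\right)\\
&\le\lambda\left(\rho+\gamma\rho^2+\gamma(\rho+\vartheta/2)^2\right)
=\rho+\lambda\gamma\left(\rho\vartheta+\vartheta^2/4\right).
\end{align*}
As $\rho>1/2$, we have $\lambda\gamma<1$, and the last expression is at most $\rho(1+\vartheta+\vartheta^2/2)\le\rho e^\vartheta$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We first combine the two lemmas for general $\nu$ and $\sigma$. We then refine the constant for exact steps and Lipschitz gradients.

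\subsection{H\"older continuous gradients}

\begin{theorem}\label{th:main}
Let $(x^k)$ be generated by Algorithm $\ref{alg:rec}$.
\begin{itemize}
\item[(i)] Assume \emph{(A)} and $\sigma<\sigma^\star(\gamma)$. If $k\ge1$ and $\delta_k>0$, then
\begin{equation}\label{eq:main}
k\ln\frac1\rho\le\ln\frac{Md_0}{(1-\sigma)\delta_k}+\frac{4Ld_0^{1+\nu}}{\kappa\sqrt\gamma\,\delta_k}\,k^{(1-\nu)/2}.
\end{equation}
Consequently, for all $k\ge1$,
\[
\delta_k\le\max\left\{\frac{Md_0}{1-\sigma}\,\rho^{k/2},\ \frac{8}{\kappa\sqrt\gamma\ln(1/\rho)}\cdot\frac{Ld_0^{1+\nu}}{k^{(1+\nu)/2}}\right\}.
\]
\item[(ii)] If $f$ is affine and $\sigma<\gamma/(1+\gamma)$, then $\Delta_k\le Md_0\rho^k/(1-\sigma)$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $\sigma<1/2$ and $0<\kappa\le2-\gamma$. Fix $j<k$. Lemma \ref{le:distance} and the Cauchy--Schwarz inequality give
\[
\norm{x^j-x^{j+1}}\le\sqrt{\gamma\alpha_j\Delta_j}+\alpha_j\norm{w^j-\ow^j}
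\le\sqrt{(1+\gamma/\kappa)D_j}\le\sqrt{2D_j/\kappa}.
\]
The same lemma gives $D_j\ge\kappa\gamma\Delta_j^2/(2\norm{v^j}^2)$. Hence, by (A),
\[
\theta_j:=\frac{\norm{u^j-u^{j+1}}}{\norm{v^j}}
\le\frac{L}{\sqrt\gamma\,\Delta_j}\left(\frac{2D_j}\kappa\right)^{(1+\nu)/2}
\le\frac{2L}{\kappa\sqrt\gamma\,\delta_k}\,D_j^{(1+\nu)/2}.
\]
Since $\sum_{j<k}D_j\le d_0^2$, H\"older's inequality yields $\sum_{j<k}D_j^{(1+\nu)/2}\le d_0^{1+\nu}k^{(1-\nu)/2}$. On the other hand, Lemma \ref{le:mean} and \eqref{eq:sandwich} give
\[
\delta_k\le\Psi_k\le\frac{Md_0}{1-\sigma}\,\rho^k\exp\Big(2\sum_{j<k}\theta_j\Big).
\]
Taking logarithms proves \eqref{eq:main}. One of its two right-hand terms is at least half of the left-hand side, which gives the second bound.

(ii) By Lemma \ref{le:distance}, \eqref{eq:sandwich} holds. Apply Lemma \ref{le:mean} with $\theta_j=0$.
\end{proof}

Even for $\nu=0$, where the order is that of \cite{DM}, the sublinear term no longer involves the subgradients of $g$.

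\subsection{Lipschitz continuous gradients}

The refinement rests on a potential function, which is constructed in the Appendix.

\begin{proposition}\label{pr:potential}
Suppose that $\sigma=0$, $4/5\le\gamma\le8/5$ and $\nabla f$ is $1$-Lipschitz. Along any run of Algorithm $\ref{alg:rec}$ there are numbers $\Phi_k$ such that
\[
-\norm{x^k-x^\star}^2\le\Phi_k\le2\Delta_k+\frac{(4-\gamma)^2}{8\gamma}\norm{v^k}^2
\]
and
\[
(4-\gamma)\min\{\Delta_k,\Delta_{k+1}\}\le D_k+\Phi_k-\Phi_{k+1}.
\]
\end{proposition}

\begin{theorem}\label{th:constant}
Suppose that $\sigma=0$, $4/5\le\gamma\le8/5$ and $\nabla f$ is $L$-Lipschitz, with $L>0$. Then Algorithm $\ref{alg:rec}$ satisfies
\begin{equation}\label{eq:sum}
\sum_{k=1}^\infty\delta_k\le\frac{Ld_0^2+2\Delta_0+2M^2/L}{4-\gamma}.
\end{equation}
Moreover, whenever $\delta_k>0$,
\begin{equation}\label{eq:count}
k\le\frac{Ld_0^2}{(4-\gamma)\delta_k}+\log_{1/\rho}\frac{Md_0}{\delta_k}+20,
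\qquad\text{where }\ \frac1\rho=\frac{1+\sqrt{1+4\gamma}}2.
\end{equation}
\end{theorem}

\begin{proof}
Dividing $f$ and $g$ by $L$ does not change the iterates, so we assume $L=1$. For $K<k$, Proposition \ref{pr:potential} gives
\begin{equation}\label{eq:tail}
(4-\gamma)\sum_{j=K+1}^{k}\delta_j\le\norm{x^K-x^\star}^2+\Phi_K.
\end{equation}
Taking $K=0$ and using $(4-\gamma)^2/(8\gamma)\le2$ proves \eqref{eq:sum}.

For \eqref{eq:count}, we first identify admissible values of $\theta_j$ in Lemma \ref{le:mean}. Put $G=u^j+\ow^j$ and $z=u^j-u^{j+1}$. Monotonicity of $\partial g$ gives $\inpr{v^j-G}G\ge0$, so $\norm z\le\alpha_j\norm G\le\alpha_j\norm{v^j}$. Thus $\theta_j=\alpha_j$ is always admissible. If $\alpha_j\le1$, Proposition \ref{pr:facts}(iii) gives $\inpr{G-z}z\ge(1/\alpha_j-1)\norm z^2\ge0$, so $\theta_j=0$ is admissible.

Write $\delta=\delta_k$. Let $K$ be the first index $j<k$ with $\alpha_j>1$ and $\Delta_j\le15\delta$, and let $K=k$ if there is none. We claim that, for $j<K$,
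\begin{equation}\label{eq:burn}
1\le\log_{1/\rho}\frac{\Psi_j}{\Psi_{j+1}}+\frac{D_j}{(4-\gamma)\delta}.
\end{equation}
If $\alpha_j\le1$, this follows from Lemma \ref{le:mean} with $\theta_j=0$. Otherwise $\Delta_j>15\delta$. In our range of $\gamma$ we have $2-\gamma\ge(4-\gamma)/6$ and $\ln(1/\rho)>\ln(3/2)>2/5$. Lemma \ref{le:distance} therefore gives
\[
\frac{D_j}{(4-\gamma)\delta}\ge\frac52\alpha_j\ge\frac{\alpha_j}{\ln(1/\rho)},
\]
and \eqref{eq:burn} follows from Lemma \ref{le:mean} with $\theta_j=\alpha_j$. Summing \eqref{eq:burn} and using \eqref{eq:sandwich}, we obtain
\[
K\le\log_{1/\rho}\frac{Md_0}\delta+\frac{d_0^2-\norm{x^K-x^\star}^2}{(4-\gamma)\delta}.
\]
This suffices if $K=k$. If $K<k$, then $\norm{v^K}^2<\gamma\Delta_K$, and so
\[
\Phi_K\le15\left(2+(4-\gamma)^2/8\right)\delta\le20(4-\gamma)\delta.
\]
By \eqref{eq:tail}, $k-K\le\norm{x^K-x^\star}^2/((4-\gamma)\delta)+20$. Adding the two bounds completes the proof.
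\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that the rate $\rho$, the threshold $\sigma^\star(\gamma)$ and the exponent $(1+\nu)/2$ are sharp, and we examine the constant $1/(4-\gamma)$. Throughout this section, $\gamma\in\left]0,2\right[$ is arbitrary.

\subsection{Example for the linear rate and the first threshold}

\begin{theorem}\label{th:linear}
For every $N\ge1$ and $\sigma\in\left[0,1\right[$ there are a polyhedral function $g$ on a Euclidean space and a run of Algorithm $\ref{alg:rec}$, with $f\equiv0$, $w^{k+1}=\ow^k$ and $Md_0>0$, such that the following hold.
\begin{itemize}
\item[(i)] If $\sigma<\gamma/(1+\gamma)$, then $\delta_N\ge Md_0\rho^N/(3(N+2))$.
\item[(ii)] If $\sigma\ge\gamma/(1+\gamma)$, then $\delta_N\ge Md_0/(3\sqrt{N+2})$.
\item[(iii)] If $\sigma=0$, the function in \emph{(i)} can be defined on $\R$ and be differentiable at $x^0,\dots,x^N$. Thus no choice of the subgradients $w^k$ avoids the bound.
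\end{itemize}
\end{theorem}

\begin{proof}
A run that is admissible for one tolerance is admissible for every larger one. We may therefore assume $\sigma\le\gamma/(1+\gamma)$, with equality in (ii). Then $\rho\le1$. Set
\[
h=\gamma(1-\sigma)\rho,\qquad \mu=\frac{1-\rho}{h\rho}.
\]
By \eqref{eq:rho}, $1-\sigma+h=1/\rho$. Hence $h<2$ and $0\le\mu\le1$. Choose unit vectors $\xi_0,\dots,\xi_{N+1}$ with $\inpr{\xi_i}{\xi_j}=\mu$ for $i\ne j$. For $0\le i\le N+1$, define
\[
x^i=-h(\xi_1+\dots+\xi_i),\qquad \ell_i(x)=\rho^i\left(1-\sigma+\inpr{\xi_i}{x-x^i}\right),
\]
and let $g=\max\{0,\ell_0,\dots,\ell_{N+1}\}$. The inequality $\rho^n\ge1-n(1-\rho)$ holds for every integer $n$. It gives
\begin{align*}
\ell_i(x^j)&=\rho^i\left(1-\sigma-(j-i)(1-\rho)/\rho\right)\le\rho^j&&\text{if }j\ge i,\\
\ell_i(x^j)&=\rho^{i-1}\left(1+(i-1-j)(1-\rho)\right)\le\rho^j&&\text{if }j<i,
\end{align*}
with equality when $i=j+1$. Thus $g(x^k)=\rho^k$ for $k\le N$. Since $g\ge\ell_k$, the vector $w^k=\rho^k\xi_k$ belongs to $\partial_{\epsilon_k}g(x^k)$ with $\epsilon_k=\sigma\rho^k$.

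All the $\ell_i$ are nonpositive at $z=x^{N+1}-\sum_{i=0}^{N+1}\xi_i$, so $z$ is a solution and $s^\star=0$. Hence $\alpha_k=\gamma(1-\sigma)\rho^{-k}$ and $x^{k+1}=x^k-\alpha_kw^{k+1}$. The points $x^0,\dots,x^N$ therefore form an admissible run, with $M=1$ and $\delta_N=\rho^N$.

The vector $x^0-z$ is a combination of the $\xi_i$ with coefficients in $[0,3]$. This gives $d_0\le3(N+2)$ and proves (i). In (ii) we have $\rho=1$ and $\mu=0$, so $d_0\le3\sqrt{N+2}$.

For (iii), note that $\rho>1/(1+\gamma)$, and choose $r$ strictly between these numbers. On $\R$, put
\[
x^i=-\gamma ri,\qquad \ell_i(x)=r^i(1+x-x^i),\qquad g=\max\{0,\ell_0,\dots,\ell_N\}.
\]
The inequality $1+\gamma rn<r^{-n}$ holds for $n=\pm1$ by the choice of $r$, and hence for all nonzero integers $n$ by convexity. Thus $\ell_i(x^j)<r^j=\ell_j(x^j)$ for $i\ne j$. It follows that $g$ is differentiable at $x^j$, with $g(x^j)=g'(x^j)=r^j$. Also $g(x^N-1)=0$. These points are the exact iterates, with $\alpha_j=\gamma r^{-j}$, $M=1$ and $d_0\le2N+1$. Taking $r$ close enough to $\rho$ gives the bound.
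\end{proof}

Together with Theorem \ref{th:main}(ii), this shows that, for affine $f$ and $\sigma<\gamma/(1+\gamma)$, the $N$th root of the worst-case value of $\delta_N/(Md_0)$ tends to $\rho$. For $\gamma=1$ and $\sigma=0$, the limit is $(\sqrt5-1)/2$.

\subsection{Example for the second threshold}

When $\kappa<0$, a long step can move away from the solution. In the next example each long step ends on a steep part of the graph of $f$. The short step that follows restores the previous configuration, up to a reflection.

\begin{theorem}\label{th:cycle}
Let $(2-\gamma)/(4-\gamma)<\sigma<1$. There are a convex function $f$ on $\R^2$ with Lipschitz gradient and a weighted $\ell_1$-norm $g$ for which Algorithm $\ref{alg:rec}$, with $w^{k+1}=\ow^k$, has a run of period four satisfying $\Delta_k\ge1$ for all $k$.
\end{theorem}

\begin{proof}
Choose $\tau$ with $(2-\gamma)/(4-\gamma)<\tau<\min\{\sigma,1/2\}$. Then $1-2\tau<\gamma(1-\tau)/2$, so we can choose $\tau'\in\left]\tau,\sigma\right[$ such that
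\[
y:=\gamma(1-\tau')/2>1-2\tau.
\]
Put $m=\tau/2$. For a small $\eta>0$, define
\[
K=m+\frac{(2+\gamma)y}\eta,\qquad \alpha_0=\frac{2+\eta}y,\qquad
\alpha_1=\frac\eta{K-m},\qquad \zeta=\frac{\eta\alpha_1}{\alpha_0}.
\]
We have $0<1-3\tau/2<y+m<y/\eta<K$. Hence there is an even convex function $\phi$, with continuous piecewise linear derivative, such that $\phi(0)=0$ and
\[
\phi(1)=1-\tfrac32\tau,\qquad\phi'(1)=y+m,\qquad\phi(1+\eta)=\phi(1)+y,\qquad\phi'(1+\eta)=K.
\]
Let $f(s,t)=\phi(t)$ and $g(s,t)=\eta|s|+m|t|$, so that $s^\star=0$. Consider
\begin{align*}
x^0&=(\tau/\eta,\,1),&x^1&=(\tau/\eta+\alpha_1\eta,\,-1-\eta),&x^2&=(\tau/\eta,\,-1),\\
w^0&=(\eta,-m),&w^1&=(-\zeta,-m),&w^2&=(\eta,m).
\end{align*}
Substitution shows that $x^{k+1}=x^k-\alpha_k(\nabla f(x^k)+w^{k+1})$ for $k=0,1$. Moreover,
\[
\Delta_0=\Delta_2=1,\qquad\Delta_1=1+y+m\eta+\alpha_1\eta^2,\qquad v^0=(\eta,y),\qquad v^1=(-\zeta,-K-m).
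\]
Define $\epsilon_k=\Delta_k-\alpha_k\norm{v^k}^2/\gamma$ for $k=0,1$, so that step 1 holds. As $\eta\to0$,
\[
\epsilon_0\to1-\frac{2y}\gamma=\tau',\qquad \epsilon_1\to1+y-\frac{(2+\gamma)y}\gamma=\tau'.
\]

A vector $w\in[-\eta,\eta]\times[-m,m]$ belongs to $\partial_\epsilon g(x)$ whenever $g(x)-\inpr wx\le\epsilon$. Here $\zeta/\eta\to0$, and
\[
g(x^0)-\inpr{w^0}{x^0}=\tau,\qquad g(x^1)-\inpr{w^1}{x^1}=(\eta+\zeta)(\tau/\eta+\alpha_1\eta)\to\tau.
\]
Since $\tau<\tau'<\sigma$, for small $\eta$ we have $w^k\in\partial_{\epsilon_k}g(x^k)$ and $0<\epsilon_k<\sigma$ for $k=0,1$.

Set $\epsilon_2=\epsilon_0$. The pair $(x^2,w^2)$ is the image of $(x^0,w^0)$ under the reflection $(s,t)\mapsto(s,-t)$, which preserves $f$ and $g$. Both steps are therefore admissible, and their reflections return to the initial state.
\end{proof}

\subsection{Examples for the sublinear rate}

The exponent in Theorem \ref{th:main} is sharp already for $g\equiv0$. This is due to He et al.\ \cite{He}. We include a short version of their zigzag construction, covering all our parameters.

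\begin{proposition}\label{pr:holder}
Let $\nu\in[0,1]$. For every sufficiently large $N$ there is a problem in $\R^2$ with $g\equiv0$, satisfying \emph{(A)} with $L=2$, on which Algorithm $\ref{alg:rec}$ with $\sigma=0$ has $M\le1\le d_0\le2$ and
\[
\delta_N\ge\frac{Ld_0^{1+\nu}}{250\,N^{(1+\nu)/2}}.
\]
\end{proposition}

\begin{proof}
Take $f(s,t)=(s^2/N+t^2)^{(1+\nu)/2}/(1+\nu)$. The function $\norm\cdot^{1+\nu}/(1+\nu)$ satisfies (A) with constant $2^{1-\nu}$ \cite{RN}, so $f$ satisfies it with $L=2$. One iteration subtracts from $(s,t)$ the vector
\[
\frac{\gamma Q}{1+\nu}\,(s/N,t),\qquad\text{where }\ Q=\frac{s^2/N+t^2}{s^2/N^2+t^2}.
\]
Put $Q_0=2N(1+\nu)/(\gamma(N+1))$, whose limit exceeds $1$. Start at $(1,t_0)$ with $t_0^2=(1-Q_0/N)/(N(Q_0-1))$, so that $Q=Q_0$. The iteration maps $(s,t)$ to $\frac{N-1}{N+1}(s,-t)$, which preserves $Q$. Hence
\[
\delta_N\ge\frac12N^{-(1+\nu)/2}\left(\frac{N-1}{N+1}\right)^{2N}.
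\]
For large $N$ we have $M\le(1/N+t_0^2)^{\nu/2}\le1$. The result follows because $d_0\to1$ and $e^{-4}/4>1/250$.
\end{proof}

For $\nu=1$, a nonsmooth term gives a constant that matches Theorem \ref{th:constant} much more closely.

\begin{theorem}\label{th:zigzag}
Let $f(s,t)=t^2/2$, $g(s,t)=|s|$ and $\sigma=0$, so that $L=1$. There is a sequence of initial points, with $d_0\to\infty$ and $\Delta_0+M^2=\mathcal{O}(d_0)$, along which every run of Algorithm $\ref{alg:rec}$ satisfies
\[
\sum_{k=1}^\infty\delta_k\ge(1-o(1))\frac{d_0^2}{4-\gamma}
\qquad\text{and}\qquad
\delta_N\ge(1-o(1))\frac{d_0^2}{2(4-\gamma)N}
\]
for an index $N=(1+o(1))d_0/4$.
\end{theorem}

\begin{proof}
Write $T=t^2$. At a point with $s>0$, the stepsize is $\alpha=\gamma(s+T/2)/(T+1)$. If also $s>\alpha$, the next point is $(s-\alpha,(1-\alpha)t)$, and its stepsize is
\[
\alpha^+=\frac{\alpha(T+1-\gamma)+\gamma\alpha(\alpha-2)T/2}{(\alpha-1)^2T+1}.
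\]
As $T\to\infty$, this tends to $H(\alpha)=\alpha(1+\gamma(\alpha-2)/2)/(\alpha-1)^2$. We have $H(2)=2$ and $H'(2)=\gamma-3<-1$. Thus $H(2-\tau)>2+\tau$ and $H(2+\tau)<2-\tau$ for every sufficiently small $\tau\in\left]0,1/2\right[$.

Fix such a $\tau$, and let $J=[2-\tau,2+\tau]$. If $\alpha\in J$, then $T+1\ge\gamma s/3$. Hence there is $S_0\ge3$ such that, whenever $s\ge S_0$,
\begin{equation}\label{eq:cover}
\alpha=2-\tau\ \Longrightarrow\ \alpha^+>2+\tau,\qquad
\alpha=2+\tau\ \Longrightarrow\ \alpha^+<2-\tau.
\end{equation}

Start at $(S,t_0)$ with $S$ large, and let $n=\lfloor(S-S_0)/(2+\tau)\rfloor$. We regard each $\alpha_k$ as a function of $t_0$ and construct compact intervals $I_0\supseteq\dots\supseteq I_n$ with $\alpha_k(I_k)=J$. The interval $I_0$ exists because $\alpha_0$ decreases from $\gamma S$ towards $\gamma/2$ as $t_0$ increases from $0$. Suppose that $I_k$ has been constructed and $k<n$. On $I_k$ we have $s_{k+1}\ge S-(2+\tau)(k+1)\ge S_0$, so $\alpha_{k+1}$ is continuous there. By \eqref{eq:cover} its range contains $J$, and so it maps some compact subinterval $I_{k+1}$ onto $J$.

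Take $t_0\in I_n$. Eliminating $T$ from the formula for the stepsize gives, for $k\le n$,
\[
\Delta_k=\frac{s_k-1/2}{1-\gamma/(2\alpha_k)}\ge A_\tau\left(S-(2+\tau)k-\tfrac12\right),
\qquad A_\tau:=\frac{4+2\tau}{4+2\tau-\gamma}.
\]
The lower bound decreases with $k$, so it also holds for $\delta_k$. With $N=\lfloor n/2\rfloor$ we obtain
\[
\sum_{k=1}^n\delta_k\ge\frac{A_\tau S^2}{2(2+\tau)}-\mathcal{O}(S),\qquad
N\delta_N\ge\frac{A_\tau S^2}{4(2+\tau)}-\mathcal{O}(S).
\]
Finally, $\Delta_0\le3S$ gives $t_0^2\le4S$, so $M^2=\mathcal{O}(S)$ and $d_0^2=S^2+\mathcal{O}(S)$. Let $\tau\to0$, choosing $S$ sufficiently large for each $\tau$.
\end{proof}

The other terms in Theorem \ref{th:constant} are negligible along this sequence. Hence the coefficient of $Ld_0^2$ in \eqref{eq:sum} is optimal, and the corresponding coefficient in \eqref{eq:count} cannot be reduced by more than a factor of two.

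\section{Conclusions}\label{sec:con}

The rate $\mathcal{O}(1/\sqrt k)$ of \cite{DM} is sharp for the Polyak rules of that paper, even for affine $f$. Recycling the $\epsilon$-subgradient from the proximal step recovers the orders of the unconstrained method for every closed convex $g$, provided that $\sigma<\sigma^\star(\gamma)$. This threshold cannot be increased. It equals $1/3$ for the classical parameter $\gamma=1$, and it takes its largest value $2/5$ at $\gamma=2/3$.

Three points are not settled here. We have not decided the borderline case $\sigma=\sigma^\star(\gamma)$ for $\gamma>2/3$. Theorem \ref{th:constant} is proved only for $4/5\le\gamma\le8/5$. A factor of two remains between the upper and lower leading constants for a single best gap.

\section*{Appendix}

\noindent\emph{Proof of Proposition \ref{pr:potential}.}
Subtract the tangent of $f$ at $x^\star$ from $f$, add it to $g$, and subtract $s^\star$ from $g$. This leaves $x^k$, $v^k$ and $\Delta_k$ unchanged. Since $-\nabla f(x^\star)\in\partial g(x^\star)$, the new functions are nonnegative and vanish at $x^\star$, and now $\nabla f(x^\star)=0$. Put
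\[
b=\frac\gamma4,\qquad a=\frac1{2b}-1,\qquad c=a+\frac b2=\frac{(1-b)^2}{2b}=\frac{(4-\gamma)^2}{8\gamma}.
\]
The restriction on $\gamma$ gives
\begin{equation}\label{eq:range}
b\le2a\le4-\gamma.
\end{equation}
Define
\[
\Phi_k=(2-b)\Delta_k+c\norm{v^k}^2-b\norm{u^k}^2-2(1-b)f(x^k).
\]
The upper bound on $\Phi_k$ is immediate. The lower bound follows from $\norm{u^k}^2\le2f(x^k)\le\norm{x^k-x^\star}^2$ and $\Delta_k\ge f(x^k)$, which give $\Phi_k\ge-bf(x^k)\ge-\norm{x^k-x^\star}^2$.

We now omit the index $k$, mark the index $k+1$ with a plus sign, and write $f,g,f^+,g^+$ for function values. Set
\[
G=u+\ow,\qquad d=x-x^+=\alpha G,\qquad z=u-u^+,\qquad p=\alpha\norm G^2,\qquad q=\norm z^2,
\]
\[
\beta=f^+-f+\inpr ud,\qquad\beta'=f-f^+-\inpr{u^+}d,\qquad B=g-g^+-\inpr{\ow}d\ge0.
\]
Then $\beta+\beta'=\inpr zd$ and $\Delta-\Delta^+=p+B-\beta$. The four quantities
\[
X=2\beta-q,\qquad X'=2\beta'-q,\qquad Y=\norm{d-z}^2,\qquad Z=\gamma\Delta-p-2B
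\]
are nonnegative. For $X$ and $X'$, this is Proposition \ref{pr:facts}(iii). For $Z$, it follows from
\[
B\le\inpr{w-\ow}d=\alpha\inpr vG-p\le(\gamma\Delta-p)/2.
\]
Expanding $Y$ also gives $\alpha p=q+X+X'+Y$.

We combine three estimates. First, \eqref{eq:expand}, together with $\inpr u{x-x^\star}\ge f+\norm u^2/2$ and $\inpr{\ow}{x^+-x^\star}\ge g^+$, gives
\[
D\ge2\alpha\Delta-\alpha p-2\alpha B+\alpha\norm u^2.
\]
Second, step 3 of the algorithm gives
\[
\norm v^2-\norm{v^+}^2\ge\norm v^2-\norm{G-z}^2=\frac{\gamma\Delta-p+2\beta+2\beta'}\alpha-q.
\]
Third, minimizing over $u$ and using the convexity of the squared norm,
\begin{align*}
&\alpha\norm u^2-b(\norm u^2-\norm{u^+}^2)-2(1-b)(f-f^+)\\
&\qquad=\alpha\norm u^2-2\inpr u{bz+(1-b)d}+bq+2(1-b)\beta\\
&\qquad\ge b(1-1/\alpha)q-(1-b)p+2(1-b)\beta.
\end{align*}
Add these estimates with weights $1$, $c$ and $1$, add $(2-b)(\Delta-\Delta^+)$, and substitute $\gamma\Delta=p+2B+Z$. We obtain $D+\Phi-\Phi^+\ge(4-\gamma)\Delta+E$, where
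\[
E=\frac{(\alpha-1+b)^2}{2b\alpha}Z+(\alpha-2)a(p+2B)+\Big(\frac{2c}\alpha-b\Big)(B+\beta)+\frac{2c}\alpha\beta'-\Big(c-b+\frac b\alpha\Big)q.
\]
Expressing $p$, $\beta$ and $\beta'$ through $q$, $X$, $X'$ and $Y$, we find
\begin{align*}
\alpha E={}&\frac{(\alpha-1+b)^2}{2b}Z+(\alpha-1)\big(2a(\alpha-1)-b\big)B+(\alpha-1)(a-b/2)X\\
&+\big((\alpha-2)a+c\big)X'+(\alpha-2)aY,\\
\alpha(\Delta-\Delta^+)={}&\alpha B+(1-\alpha/2)(q+X)+X'+Y.
\end{align*}

If $\alpha\ge2$, then $E\ge0$ by \eqref{eq:range}, and the claim follows. If $\alpha<2$, then $\Delta\ge\Delta^+$. In $\alpha\big(E+2a(\Delta-\Delta^+)\big)$, the coefficients of $B$, $X$, $X'$, $Y$ and $q$ are, respectively,
\[
2a(\alpha-1)^2+b+(2a-b)\alpha,\qquad a-(\alpha-1)b/2,\qquad \alpha a+c,\qquad \alpha a,\qquad(2-\alpha)a.
\]
These are nonnegative, as is the coefficient of $Z$. By \eqref{eq:range}, it follows that $E\ge-(4-\gamma)(\Delta-\Delta^+)$. Hence $D+\Phi-\Phi^+\ge(4-\gamma)\Delta^+$.\hfill$\square$

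\end{document}
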